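# A Law-by-Law Minimax Theory for High Dimensional Sparse Quadratic Discriminant Analysis of Elliptical Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of two equally likely $p$-dimensional elliptical populations with a common radial law, from $n=O(p)$ observations per class. The scatter matrices have bounded spectra and may be dense. The differential graph and the discriminating direction are $s$-sparse with bounded norms, and the differential graph has three singular values bounded away from zero. For each radial density whose normalized radius has a bounded median and a bounded inverse fourth moment, we show that the minimax excess over the Bayes error is of order
$$\min\{1,\ s\log p/n+\rho\}.$$
Here $\rho$ is the largest squared Hellinger distance between the squared radius and its dilations by factors up to $e^{\sqrt s/p}$. The lower bound holds even if the radial law is known. The upper bound is attained by a single spatial-sign rule that does not use the law. Thus the difficulty is governed by the roughness of the radial law rather than by its upper tail. Cauchy populations have the Gaussian rate, while uniform distributions on ellipsoids require order $p^2$ observations even when $s=5$.

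## 1 Introduction

Quadratic discriminant analysis (QDA) separates two populations that differ in scatter as well as in location. Let $\Omega_k=\Sigma_k^{-1}$, $\Delta_k(z)=(z-\mu_k)^T\Omega_k(z-\mu_k)$ and $\ell=\log(|\Sigma_1|/|\Sigma_2|)$. For two equally likely normal populations, the Bayes rule chooses class 1 when $\Delta_2-\Delta_1>\ell$, and
$$\Delta_2(z)-\Delta_1(z)=(z-\mu_1)^TD(z-\mu_1)-2\beta^T(z-\bar\mu).\tag{1}$$
Here $D=\Omega_2-\Omega_1$ is the differential graph, $\beta=\Omega_2\delta$ is the discriminating direction, $\delta=\mu_2-\mu_1$ and $\bar\mu=(\mu_1+\mu_2)/2$.

In high dimensions this rule can be learned only under structural assumptions. Li and Shao (2015) assumed sparse covariance matrices. Jiang, Wang and Leng (2018) and Cai and Zhang (2021) placed sparsity only on the quadratic and linear coefficients of the rule. For normal data, Cai and Zhang bounded the minimax excess risk between $s\log p/n$ and $s\log p\log^2n/n$.

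For elliptical populations, QDA is in general no longer the Bayes rule. Bose et al. (2015) and Ghosh et al. (2021) multiplied $\ell$ by a fitted constant. Houdouin et al. (2022) proposed a scale-free score. Zabolotnii (2026) described cases in which plug-in QDA has a positive limiting excess risk.

In the sparse setting, Shen and Feng (2025) combined the programs of Cai and Zhang with spatial signs; see also Feng (2026). They bounded the gap between their rule and the oracle QDA rule by a multiple of $1/\log p+s\log n\,(\sqrt{\log p/n}+p^{-1/2})$. Their proof assumes $\mathrm{Var}(r^2)\lesssim p^{3/2}$ for the radius $r$, which excludes the multivariate $t$ with fixed degrees of freedom. Their work raises the question of which radial laws allow sparsity to deliver the Bayes error, and at what rate.

We answer this question one radial law at a time. Let $h$ be the density of $\log(r^2/p)$, and define
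$$H_h^2(a)=\int\big(\sqrt{h(t+a)}-\sqrt{h(t)}\big)^2dt,\qquad \rho_h(\tau)=\sup_{|a|\le\tau}H_h^2(a).$$
For $n=O(p)$, under the four assumptions of Section 3, the minimax excess over the Bayes error is of order
$$\min\Big\{1,\ \frac{s\log p}{n}+\rho_h\Big(\frac{\sqrt s}{p}\Big)\Big\},\tag{2}$$
with constants that are uniform in $h$. The first term is the cost of estimating the sparse coefficients. The second measures information that the Bayes rule extracts from the individual distances $\Delta_1$ and $\Delta_2$. Sparsity controls only their difference, and we prove that no classifier recovers this information, even when it knows $h$.

Section 2 defines the classifier. Section 3 states the results, Section 4 evaluates (2) for several families, and Section 5 concludes. The proofs are in Section 6.

### 1.1 Notations

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. We write $\|\cdot\|_1$ for the sum of absolute entries, $\|\cdot\|_0$ for the number of nonzero entries, and $\sigma_3$ for the third largest singular value. The spatial sign is $U(z)=z/\|z\|_2$.

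A constant $M\ge4$ is fixed throughout. The positive constants $c$ and $C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $M$. We always assume that $p$ exceeds such a constant, that $n\ge2$, and that $5\le s\le p/2$. We put
$$\varepsilon=\sqrt{s\log p/n},\qquad \tau=\sqrt s/p.$$

## 2 A radially adjusted spatial-sign rule

An observation from class $k\in\{1,2\}$ has the form
$$z=\mu_k+\sqrt w\,\Sigma_k^{1/2}x.\tag{3}$$
Here $x$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$, $w=r^2/p$ is independent of $x$, and $\log w$ has density $h$. The classes are equally likely, and we observe $n$ independent training vectors $X_{k1},\dots,X_{kn}$ from each. The class densities are
$$f_k=a_k\,h(T_k),\qquad T_k=\log(\Delta_k/p),\qquad a_k=\Gamma(p/2)\,\pi^{-p/2}|\Sigma_k|^{-1/2}\Delta_k^{-p/2}.$$
The part of the likelihood ratio that does not involve $h$ is
$$A=2\log(a_1/a_2)=p\log(\Delta_2/\Delta_1)-\ell.\tag{4}$$
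This is the score of Houdouin et al. (2022). When $\mu_1=\mu_2$, it is twice the log-likelihood ratio of the angular Gaussian laws of the spatial signs (Tyler, 1987). Let $G_A$ be the rule that chooses class 1 when $A>0$.

The score $A$ has the sign of $\Delta_2-\Delta_1-(e^{\ell/p}-1)\Delta_1$. The dense quantity $\Delta_1$ carries a small coefficient here, so a Euclidean norm can stand in for it. This leads to the following rule.

Let $\hat\mu_k$ be the coordinatewise sample median, and put $n'=\lfloor n/2\rfloor$. Following the idea of Han and Liu (2018), we remove the centre by taking differences:
$$\hat S_k=\frac p{n'}\sum_{i=1}^{n'}U(X_{k,2i}-X_{k,2i-1})\,U(X_{k,2i}-X_{k,2i-1})^T.$$
Let $\lambda=C_0\sqrt{\log p/n}$, where $C_0$ is a large constant depending on $M$. We solve the linear programs
$$\tilde D\in\arg\min\{\|B\|_1:\|\hat S_1B\hat S_2-\hat S_1+\hat S_2\|_{\max}\le\lambda\},$$
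$$\hat\beta\in\arg\min\{\|b\|_1:\|\hat S_2b-\hat\mu_2+\hat\mu_1\|_\infty\le\lambda\}.$$
Let $\hat D_{ij}=\tilde D_{ij}1\{|\tilde D_{ij}|>\lambda\}$ and $\hat\ell=\log|\det(I+\hat D\hat S_1)|$. An estimate that is undefined is set to zero. These programs and the determinant formula come from Cai and Liu (2011), Zhao, Cai and Li (2014) and Cai and Zhang (2021).

Our classifier $\hat G$ chooses class 1 when
$$\hat Q(z)=(z-\hat\mu_1)^T\hat D(z-\hat\mu_1)-2\hat\beta^T\Big(z-\frac{\hat\mu_1+\hat\mu_2}2\Big)-\hat\ell\,\frac{\|z-\hat\mu_1\|_2^2}{p}>0.\tag{5}$$
The essential change from the rule of Shen and Feng is the last factor, which depends on the point being classified. No trace is estimated.

## 3 Theoretical results

Let $R(G)$ be the misclassification probability of a rule $G$, and let $G^*$ be the Bayes rule. The excess risk is
$$\mathcal E(G)=R(G)-R(G^*)=\tfrac12\int|f_1-f_2|\,1\{G\ne G^*\}.$$

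**Assumption 1** (Sparsity). $\|D\|_0\le s$ and $\|\beta\|_0\le s$.

**Assumption 2** (Boundedness). $\|D\|_F\le M$, $\|\beta\|_2\le M$ and $M^{-1}I\preceq\Sigma_k\preceq MI$.

**Assumption 3** (Margin). $\sigma_3(D)\ge1/M$.

**Assumption 4** (Radial scale). $P(w\le M)\ge1/2$ and $Ew^{-2}\le M$.

Assumptions 1 and 2 are those of Cai and Zhang and of Shen and Feng. Assumption 3 replaces their bound on the density of the QDA score by a geometric condition that does not depend on $h$. It excludes the linear case $D=0$. Assumption 4 fixes the scale of the radius and limits its mass near zero. It requires no positive moment and no smoothness.

Let $\Theta(s)$ be the set of $(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ satisfying Assumptions 1–3. Let $\Theta_0(s)$ be the larger set satisfying only Assumptions 1 and 2. Define
$$\mathcal R_h(n,p,s)=\inf_{G}\sup_{\Theta(s)}E\,\mathcal E(G),$$
where the infimum is over all classifiers built from the training data and from $h$.

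Let $t=\mathrm{tr}(\Sigma_1)/p$. Replacing $(\Sigma_1,\Sigma_2,w)$ by $(\Sigma_1/t,\Sigma_2/t,tw)$ changes neither the populations nor $\rho_h$, and it preserves the assumptions with $M^3$ in place of $M$. We may therefore take $\mathrm{tr}\,\Sigma_1=p$ when studying the estimators.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 4 hold, that $\mathrm{tr}\,\Sigma_1=p$, that $n\le Mp$, and that $\varepsilon\le c$ for a small enough constant $c$. With probability at least $1-C/p$, for $k=1,2$,*
$$\|\hat\mu_k-\mu_k\|_\infty\le C\lambda,\qquad\|\hat D-D\|_F+\|\hat\beta-\beta\|_2\le C\varepsilon,\qquad\|\hat D\|_1+\|\hat\beta\|_1\le C\sqrt s,$$
$$\big|\hat\ell-\ell-\mathrm{tr}\{(\hat D-D)\Sigma_k\}\big|\le C\varepsilon.$$

The next theorem compares $\hat G$ with the Bayes rule.

**Theorem 2.** *If $n\le Mp$ and $h$ satisfies Assumption 4, then*
$$\sup_{\Theta(s)}E\,\mathcal E(\hat G)\le C\{\varepsilon^2+\rho_h(\tau)\},\qquad \sup_{\Theta_0(s)}E\,\mathcal E(\hat G)\le C\{\varepsilon^2+\rho_h(\tau)\}^{1/2}.$$

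Both terms are unavoidable for each individual law. The lower bounds do not need Assumption 4.

**Theorem 3.** *Let $h$ be any probability density on $\mathbb R$.*

*(a) For every $n$,*
$$\mathcal R_h(n,p,s)\ge c\,\rho_h(\tau)-C\,\frac{s(n+p)}{p^2}.$$

*(b) If $n\le Mp$, then $\mathcal R_h(n,p,s)\ge c\min\{1,\varepsilon^2+\rho_h(\tau)\}$.*

For a rough $h$, even the term $\varepsilon^2$ does not follow from the usual Fano argument. Kullback–Leibler divergences between parameters can be infinite, and a few observations near a thin shell could reveal a sparse parameter almost exactly. Our proof absorbs this information into the dense part of the precision matrix.

Theorems 2 and 3 together give the main result.

**Corollary 1.** *If $n\le Mp$ and $h$ satisfies Assumption 4, then*
$$\mathcal R_h(n,p,s)\asymp\min\Big\{1,\ \frac{s\log p}n+\rho_h\Big(\frac{\sqrt s}p\Big)\Big\}.$$
*The rule (5) attains this rate simultaneously for all such $h$.*

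Consistency can be characterized over a wider range of sample sizes.

**Corollary 2.** *Let $p\to\infty$ with $s\log p=o(n\wedge p)$ and $sn=o(p^2)$, and let $h=h_p$ satisfy Assumption 4. Some classifier has expected excess risk tending to zero uniformly on $\Theta_0(s)$ if and only if $\rho_h(\sqrt s/p)\to0$. The same holds for $\Theta(s)$.*

Sufficiency follows from Theorem 2, using $n\wedge p$ observations per class. Necessity follows from Theorem 3(a).

## 4 Examples

**Normal scale mixtures.** For the normal law, $H_h^2(a)=2-2\cosh(a/2)^{-p/2}\le pa^2/8$. Mixing over the scale convolves $h$ with a probability measure, which cannot increase $H_h$. Hence $\rho_h(\tau)\le s/(8p)$.

For $n\le Mp$, every normal scale mixture satisfying Assumption 4 therefore has minimax rate $1\wedge(s\log p/n)$. This covers the multivariate $t$ with any fixed positive degrees of freedom, including the Cauchy law. For normal data it removes the factor $\log^2n$ in the bound of Cai and Zhang, under our margin condition.

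**Power exponential laws.** Let $f_k\propto\exp(-\gamma\Delta_k^b)$ with $b\ge1$, where $\gamma$ is chosen so that $Ew=1$. Then $\gamma r^{2b}$ has a gamma law with shape $\alpha=p/(2b)$, and
$$H_h^2(a)=2-2\cosh(ba/2)^{-\alpha},\qquad Ew^{-2}=\Gamma(\alpha-2/b)\,\Gamma(\alpha+1/b)^2/\Gamma(\alpha)^3.$$
The last ratio is $1+O(1/p)$ because $(\log\Gamma)''(t)\le t^{-1}+t^{-2}$. So for $n\le Mp$, uniformly in $b\ge1$,
$$\mathcal R_h(n,p,s)\asymp\min\{1,\ s\log p/n+bs/p\}.$$
Within this family, lighter tails make classification harder.

**Uniform laws on ellipsoids.** Here $h(t)=(p/2)e^{pt/2}1\{t\le0\}$ and $\rho_h(\tau)=2-2e^{-\sqrt s/4}$. Theorem 3(a) with $s=5$ gives $\mathcal R_h\ge c$ for all $n\le cp^2$.

This order is exact. The Bayes rule tests membership in the ellipsoid of smaller volume, so it is a quadratic rule. Quadratic rules have VC dimension $O(p^2)$, so empirical risk minimization has expected excess risk $O(p/\sqrt n)$ (Devroye, Györfi and Lugosi, 1996, Chapter 12). For these log-concave, compactly supported populations, sparsity does not reduce the order of the required sample size.

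## 5 Conclusion

Under Assumptions 1–4 and $n=O(p)$, the radial law enters the minimax rate only through $\rho_h(\sqrt s/p)$. Knowing the law improves the minimax risk by at most a constant factor over the rule (5).

We have not determined the sharp rate when $n\gg p$ or when Assumption 3 is dropped. Unequal priors and class-specific radial laws are also outside our results.

## 6 Appendix: Proofs of Theorems

### 6.1 Useful lemmas

We write $\rho=\rho_h(\tau)$. The function $H_h$ is even and subadditive, so
$$H_h^2(a)\le(1+|a|/\tau)^2\rho.\tag{6}$$

Let $x$ be uniform on the sphere of radius $\sqrt p$ in $\mathbb R^{p'}$, where $p-3\le p'\le p$, and let $B$ be symmetric. For a standard normal vector $g$, we have $E(x^TBx)^j=p^jE(g^TBg)^j/E\|g\|_2^{2j}$. This gives
$$Ex^TBx=\frac p{p'}\mathrm{tr}B,\qquad \mathrm{Var}(x^TBx)\le2\Big(\frac p{p'}\Big)^2\|B\|_F^2,\qquad E(x^TBx)^4\le C(|\mathrm{tr}B|+\|B\|_F)^4.\tag{7}$$
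It also gives $E(x^TBx)^2\ge\|B\|_F^2$.

For a quadratic polynomial $e(x)=x^TBx-\mathrm{tr}B+u^Tx+t$ with $B$ symmetric, define $\|e\|=\|B\|_F+\|u\|_2+|t|$. In Lemmas 1 and 2 the constants depend on $K$.

**Lemma 1.** *Let $x$ be as in (3). Let $q(x)=x^TJx+b^Tx+q_0$, where $J$ is symmetric, $\|J\|_F\le K$ and $\sigma_3(J)\ge1/K$. For every quadratic polynomial $e$ and for $j\in\{0,1\}$,*
$$E\big[(1\wedge|q|)^j\,1\{|q|\le|e|\}\big]\le C\big\{\|e\|^{j+1}+(1+\|b\|_2^2)/p\big\}.$$

*Proof.* Two of the three eigenvalues of largest modulus have the same sign. After a rotation and a change of sign, we may assume that $J$ is diagonal with $J_{11},J_{22}\ge1/K$.

Write $x=(y,\vartheta x')$, where $y\in\mathbb R^2$ and $\vartheta=(1-\|y\|_2^2/p)^{1/2}$. The vector $x'$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^{p-2}$ and is independent of $y$. The density of $y$ is $(p-2)\vartheta^{p-4}/(2\pi p)\le e^{-\|y\|_2^2/4}$. With $J'$ and $b'$ denoting the lower blocks,
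$$q=J_{11}y_1^2+J_{22}y_2^2+\vartheta^2x'^TJ'x'+\vartheta\,b'^Tx'+(\text{an affine function of }y).$$

By Markov's inequality and (7), outside an event of probability $C(1+\|b\|_2^2)/p$ we have $\|y\|_2^2\le p/2$ and $|x'^TJ'x'|+|b'^Tx'|\le cp$. On the disc $\|y\|_2^2\le p/2$, the Hessians of $\vartheta$ and $\vartheta^2$ are $O(1/p)$. For such $x'$ and small $c$, the Hessian of $q$ in $y$ is therefore at least $I/K$ on the disc.

Along a ray from the minimizer of $q$ over the disc, the derivative at distance $\varrho$ is at least $\varrho/K$. In polar coordinates about that point, it follows that $\{|q|\le t\}$ has area at most $4\pi Kt$ within the disc.

Expanding $e$ in the same blocks gives $|e|\le(1+\|y\|_2^2)\,\bar e(x')$, where
$$\bar e=C\big(\|e\|+\|B_{12}x'\|_2+|x'^TB_{22}x'-\mathrm{tr}B_{22}|+|u_2^Tx'|\big).$$
By (7), $E\bar e^2\le C\|e\|^2$. Given $x'$, the annulus $i\le\|y\|_2^2<i+1$ contributes at most $4\pi Ke^{-i/4}\{(i+2)\bar e\}^{j+1}$. Sum over $i$ and take expectations. ∎

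The next lemma separates the radial and angular parts of the risk. It is used in both the upper and the lower bounds.

**Lemma 2.** *Let $f_k=a_kh(T_k)$, $k=1,2$, be densities such that $a_k\ge0$ and $\int a_kg(T_k)=\int g(t)\,dt$ for all measurable $g\ge0$. Put $A=2\log(a_1/a_2)\in[-\infty,\infty]$, and suppose that $|T_1-T_2|\le K\tau(1+|A|)$ wherever $a_1a_2>0$. Let $E_k$ denote expectation under $f_k$, and define*
$$\Lambda(G)=\sum_kE_k\big[(1\wedge|A|)\,1\{G\ne G_A\}\big].$$

*(a) We have $\int(\sqrt{f_1}-\sqrt{f_2})^2\le C\{\sum_kE_k(1\wedge A^2)+\rho\}$ and $\mathcal E(G)\le C\{\Lambda(G)+\sqrt\rho\}$.*

*(b) Suppose also that $P_k(|A|\le t\mid T_k)\le Kt+\chi_k(T_k)$ for $0\le t\le1$, where $\chi_k\ge0$ and $E_k\chi_k\le\chi$. Then*
$$c\Lambda(G)-C(\rho+\chi)\le\mathcal E(G)\le C\Lambda(G)+C(\rho+\chi).$$

*Proof.* Let $\psi=\sqrt h$ and
$$\omega(t)^2=\int\{\psi(t+\tau v)-\psi(t)\}^2(1+|v|)^{-4}dv.$$
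By (6), $\int\omega^2\le2\rho$. Insert $\psi(t_2+\tau v)$ between $\psi(t_1)$ and $\psi(t_2)$, and take $L^2$ norms over $v\in[0,1]$. This gives
$$|\psi(t_1)-\psi(t_2)|\le4\omega(t_2)+(2+|t_1-t_2|/\tau)^2\omega(t_1).$$

Put $N_k=\sqrt{a_k}\,\omega(T_k)$, $\varphi=1-e^{-|A|/4}$ and $F=\sqrt{f_1}\vee\sqrt{f_2}$. If $0\le A<\infty$, then
$$\sqrt{f_1}-\sqrt{f_2}=\varphi\sqrt{f_1}+\sqrt{a_2}\,\{\psi(T_1)-\psi(T_2)\}.$$
The last term has modulus at most $4N_2+(2+K+KA)^2e^{-A/4}N_1\le C(N_1\vee N_2)$. The same identity then shows that $F-\sqrt{f_1}\le C(N_1\vee N_2)$. The case $A<0$ is symmetric, and for $|A|=\infty$ there is no remainder. Hence
$$\big|\sqrt{f_1}-\sqrt{f_2}-\mathrm{sign}(A)\,\varphi F\big|\le N:=C_1(N_1\vee N_2),\qquad\int N^2\le C\rho.\tag{8}$$
Since $\varphi\asymp1\wedge|A|$ and $F^2\asymp f_1+f_2$, this proves the first claim in (a).

Let $Z=\{\varphi F\le2N\}$. Outside $Z$, (8) shows that $G^*=G_A$ and $\varphi F^2/2\le|f_1-f_2|\le3\varphi F^2$. On $Z$, both $|f_1-f_2|$ and $\varphi F^2$ are at most $6FN$. Therefore
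$$c\Lambda(G)-C\int_ZFN\le\mathcal E(G)\le C\Lambda(G)+C\int_ZFN.$$
The Cauchy–Schwarz inequality completes (a).

For (b), the part of $Z$ where $F\le12N$ contributes at most $C\rho$. On the rest of $Z$ we have $\varphi\le2N/F\le1/6$, so $|A|\le10N/F\le1$. There (8) also gives $\sqrt{f_k}\ge3F/4$ for both $k$.

Put $\zeta_k=C_1\omega(T_k)/\psi(T_k)$. Where $N=C_1N_k$ on this remaining set, we have $N/F\le\zeta_k\le1$ and $FN\le2f_k\zeta_k$. Its contribution is thus at most
$$2\sum_kE_k\big[(1\wedge\zeta_k)\,1\{|A|\le1\wedge10\zeta_k\}\big]\le C\sum_k(E_k\zeta_k^2+\chi)\le C(\rho+\chi),$$
where we conditioned on $T_k$. ∎

We now check the hypotheses of these lemmas in the elliptical model. Put $\ell_p=p(e^{\ell/p}-1)$.

**Lemma 3.** *On $\Theta_0(s)$ we have $|\ell|\le C\sqrt s$, and Lemma 2(a) applies. For $z$ as in (3), the function*
$$q=(\Delta_2-e^{\ell/p}\Delta_1)/w$$
*has the sign of $A$, and $1\wedge|q|\asymp1\wedge|A|$. On $\Theta(s)$, Lemma 1 applies to $q$ for each fixed $w$, with $\|b\|_2^2\le C\|\delta\|_2^2/w$. If moreover $\delta=0$ or Assumption 4 holds, then Lemma 2(b) applies with $\chi=C/p$.*

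*Proof.* We have $\ell=\sum_i\log(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma_1^{1/2}D\Sigma_1^{1/2}$. At most $s$ of them are nonzero, $1+\lambda_i\ge M^{-2}$, and $\sum\lambda_i^2\le C$. So $|\ell|\le C\sqrt s$. By (4), $T_2-T_1=(A+\ell)/p$, which gives the hypothesis of Lemma 2(a).

Under the two classes, respectively,
$$q=pe^{\ell/p}(e^{A/p}-1)=\frac{\Delta_2-\Delta_1}w-\ell_p,\qquad q=p(1-e^{-A/p})=e^{\ell/p}\,\frac{\Delta_2-\Delta_1}w-\ell_p.$$
These formulas and (1) give the claims about $q$. Lemma 1 with $j=0$ and constant $e$ then gives
$$P_k(|A|\le t\mid T_k)\le Ct+C(1+\|\delta\|_2^2/w)/p\qquad(0\le t\le1).\quad∎$$

The lower bounds use a Wishart prior on a dense block of the precision matrix. The Gram matrix in part (c) below also appears in work on fitting ellipsoids to random points (Potechin et al., 2023; Misiakiewicz and Wen, 2026).

**Lemma 4.** *Let $p/3\le m\le p$ and $\kappa=16p$. Let $\Psi$ be an $m\times m$ positive definite matrix with density proportional to $|\Psi|^\kappa e^{-\kappa\,\mathrm{tr}\Psi}$. Put $d_i=U(\Psi^{-1/2}g_i)$ for $0\le i\le2n$, where the $g_i$ are independent standard normal vectors, independent of $\Psi$.*

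*(a) The event $\mathcal W=\{I/2\preceq\Psi\preceq2I\}$ has probability at least $1-2e^{-m/8}$, and $E\|\Psi\|_2^2\|\Psi^{-1}\|_2^2\le C$.*

*(b) With probability at least $1-C(n+p)/p^2$, the Frobenius distance from $d_0d_0^T$ to the span of $\{d_id_i^T:i\ge1\}$ is at least $c$.*

*(c) If $n\le Mp$, then with probability at least $1-C/p$ the matrix $\Gamma=((d_i^Td_j)^2)_{i,j\ge1}$ satisfies $\Gamma\succeq cI$.*

*Proof.* We can write $\Psi=YY^T/(2\kappa)$, where $Y$ is a standard normal $m\times\nu$ matrix and $\nu=2\kappa+m+1$. Its singular values lie within $\sqrt m+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Also, for $t\ge1$,
$$P\{\|Y^\dagger\|_2\ge et\sqrt\nu/(\nu-m+1)\}\le t^{-(\nu-m+1)}$$
(Halko, Martinsson and Tropp, 2011, Proposition 10.4). The first bound with $t=\sqrt m/2$ gives the probability in (a). The two bounds together give the moment.

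Let $m'=\lfloor m/2\rfloor$, and let $u_i$ and $u_i'$ be the spatial signs of the first and second blocks of $m'$ coordinates of $g_i$. On $\mathcal W$, conjugating by $\Psi^{1/2}$ and keeping one off-diagonal block gives
$$\Big\|\sum_i\alpha_id_id_i^T\Big\|_F\ge\frac12\Big\|\sum_i\alpha_it_i\,u_iu_i'^T\Big\|_F\quad\text{for all }\alpha.$$
Here $t_i$ is the product of the two block norms divided by $\|\Psi^{-1/2}g_i\|_2^2$. Each $t_i$ is at least $1/5$ outside an event of probability $Ce^{-cp}$.

The unit vector $u_0\otimes u_0'$ has covariance $I/m'^2$. Its squared projection on the span of the other $u_i\otimes u_i'$ therefore has mean at most $2n/m'^2$. Markov's inequality gives (b).

For (c), the Gram matrix of the $u_i\otimes u_i'$ with $i\ge1$ is $I+B$, where $B$ has zero diagonal. Counting closed walks of length four on four, three and two distinct indices gives
$$E\,\mathrm{tr}B^4\le\frac{(2n)^4}{m'^6}+\frac{2(2n)^3}{m'^4}+\frac{9(2n)^2}{m'^4}\le\frac Cp.$$
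So $\|B\|_2\le1/2$ with probability at least $1-C/p$. ∎

### 6.2 The proof of Theorem 1

**Medians.** Each coordinate of $z-\mu_k$ is symmetric. Since $P(w\le M)\ge1/2$, it lies in $[0,t]$ with probability at least $ct$ for $t\le1$. Hoeffding's inequality and a union bound give $\|\hat\mu_k-\mu_k\|_\infty\le C\sqrt{\log p/n}$ with probability at least $1-1/p$.

**Sign covariance matrices.** The difference of two independent spherical vectors is spherical. Hence $\sqrt p\,U(X_{k2}-X_{k1})$ has the law of $(p/x^T\Sigma_kx)^{1/2}\Sigma_k^{1/2}x$, which is sub-Gaussian with constant $C$.

We have $\Sigma_1-\Sigma_2=\Sigma_1D\Sigma_2$, so $|\mathrm{tr}\Sigma_k-p|\le C\sqrt p$. By (7) and the Cauchy–Schwarz inequality, for every unit vector $v$,
$$|v^T(E\hat S_k-\Sigma_k)v|\le M\,E\big[(v^T\Sigma_k^{1/2}x)^2\,|x^T\Sigma_kx/p-1|\big]\le Cp^{-1/2}\le Cn^{-1/2}.$$

Put $W_k=\hat S_k-\Sigma_k$. Bernstein's inequality and the standard net bound for sub-Gaussian sample covariance matrices (Vershynin, 2018, Chapters 2 and 4) give two facts:

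- For fixed $u$ and $v$, $|u^TW_kv|\le C\|u\|_2\|v\|_2\sqrt{\log p/n}$ with probability at least $1-p^{-4}$.
- If $K\ge1$ and $K\varepsilon^2\le1$, then with probability at least $1-1/p$ every principal submatrix of $W_k$ of order at most $Ks$ has spectral norm at most $C\sqrt K\varepsilon$.

**Feasibility.** We have
$$\hat S_1D\hat S_2-\hat S_1+\hat S_2=W_1(D\hat S_2-I)+(\Sigma_1D+I)W_2.$$
The columns of $D\hat S_2$ have norm at most $C+\|D\|_1\|W_2\|_{\max}\le C$. Apply the first fact to each entry, conditioning on the second sample for the first term. This shows that $D$ is feasible when $C_0$ is large. The same fact and the bound on the medians show that $\beta$ is feasible.

Feasibility gives the $\ell_1$ bounds in the theorem. For $B=\tilde D-D$ it also gives
$$\|B\|_1\le2\sqrt s\,\|B\|_F,\qquad\langle B,\hat S_1B\hat S_2\rangle\le2\lambda\|B\|_1.$$

**Estimation error.** We use the transfer principle (Oliveira, 2016). Suppose that a symmetric matrix $J$ satisfies $v^TJv\ge c\|v\|_2^2$ for all $j$-sparse $v$. Then for all $v$,
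$$v^TJv\ge c\|v\|_2^2-\max_iJ_{ii}\,\|v\|_1^2/(j-1).$$
To see this, apply the hypothesis to the average of $j$ independent vectors that equal $\|v\|_1\mathrm{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$, and take expectations.

A matrix with at most $Ks$ nonzero entries occupies at most $Ks$ rows and $Ks$ columns. By the second fact, the hypothesis therefore holds for $J=\hat S_2\otimes\hat S_1$ and $j=Ks$, with $c=(2M)^{-2}$, once $\varepsilon$ is small. Taking $K$ to be a large integer constant yields $\|B\|_F\le C\lambda\sqrt s$. The same argument with $J=\hat S_2$ bounds $\hat\beta-\beta$.

Thresholding adds at most $\lambda\sqrt s$ to the error. It leaves at most $s+\|B\|_F^2/\lambda^2\le Cs$ nonzero entries.

**The log-determinant.** Let $\mathcal I$ be the set of row and column indices used by $D$ or $\hat D$, so $|\mathcal I|\le Cs$. Let $B_0$ and $\hat B_0$ be the principal submatrices of $D\Sigma_1$ and $\hat D\hat S_1$ on $\mathcal I$. By block triangularity,
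$$\ell=\log\det(I+B_0),\qquad\hat\ell=\log|\det(I+\hat B_0)|,\qquad(I+B_0)^{-1}=I-(D\Sigma_2)_{\mathcal I\mathcal I}.$$
The second fact gives $\|\hat B_0-B_0\|_F\le C\varepsilon$. Since $|\log\det(I+Y)-\mathrm{tr}Y|\le\|Y\|_F^2$ whenever $\|Y\|_F\le1/2$,
$$\hat\ell-\ell=\mathrm{tr}(\hat B_0-B_0)+O(\varepsilon)=\mathrm{tr}\{(\hat D-D)\Sigma_1\}+\mathrm{tr}(\hat DW_1)+O(\varepsilon).$$
Here $|\mathrm{tr}(\hat DW_1)|\le\|\hat D\|_1\|W_1\|_{\max}\le C\varepsilon$. Finally, $\|\Sigma_1-\Sigma_2\|_F\le C$ allows us to replace $\Sigma_1$ by $\Sigma_2$. ∎

### 6.3 The proof of Theorem 2

We may assume that $\mathrm{tr}\Sigma_1=p$ and that $\varepsilon$ is small. Fix a training sample in the event of Theorem 1. The complement of that event contributes at most $C/p\le C\varepsilon^2$.

For $z$ as in (3), put $e=\hat Q(z)/w-q$, with $q$ from Lemma 3. For fixed $w$ this is a quadratic polynomial in $x$. We claim that
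$$\|e\|\le C\varepsilon(1+1/w).\tag{9}$$

Let $P=\Delta_2-\Delta_1$, and let $\hat P$ be the sum of the first two terms of (5). Define $e_1$ and $e_2$ by $\|z-\hat\mu_1\|_2^2=pw(1+e_1)$ and $\Delta_1=pw(1+e_2)$. Then
$$e=\Big\{\frac{\hat P-P}w-(\hat\ell-\ell)\Big\}+(\ell_p-\ell)-\hat\ell e_1+\ell_pe_2.$$

Put $u=\mu_1-\hat\mu_1$. At $\mu_1$, the gradient of $\hat P-P$ is $(\hat D+\hat D^T)u-2(\hat\beta-\beta)$, and its value is
$$u^T\hat Du+\hat\beta^T(\hat\mu_1+\hat\mu_2-2\bar\mu)+(\hat\beta-\beta)^T\delta.$$
Both are $O(\varepsilon)$ by Theorem 1. The same holds at $\mu_2$, because $\|\delta\|_2\le C$ and $\|\hat D-D\|_F\le C\varepsilon$.

The quadratic part of $(\hat P-P)/w$ has Frobenius norm $O(\varepsilon)$ and trace $\mathrm{tr}\{(\hat D-D)\Sigma_k\}$. By Theorem 1, $\hat\ell-\ell$ cancels this trace up to $O(\varepsilon)$. So the term in braces satisfies the bound in (9).

Next, $|\ell_p-\ell|\le Cs/p\le C\varepsilon$ and $|\hat\ell|+|\ell_p|\le C\sqrt s$. The bounds
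$$\|\Sigma_k\|_F+|\mathrm{tr}\Sigma_k-p|\le C\sqrt p,\qquad\|\mu_k-\hat\mu_1\|_2^2\le Cp\lambda^2$$
give $\|e_1\|\le C\lambda(1+1/w)$. On the sphere, $e_2=0$ under class 1 and $e_2=-P/(pw)$ under class 2. So $\|e_2\|\le C(\sqrt s+1/w)/p$. This proves (9).

If $\hat G\ne G_A$ at $z$, then $|q|\le|e|$. Lemma 3, Lemma 1 with $j=1$, and Assumption 4 give, on $\Theta(s)$,
$$\Lambda(\hat G)\le C\,E\{\varepsilon^2(1+1/w)^2+(1+1/w)/p\}\le C\varepsilon^2.$$
Lemma 2(b) proves the first bound. On $\Theta_0(s)$ we have $\Lambda(\hat G)\le C\sum_kE_k|e|\le C\varepsilon$ by (7) and (9). Lemma 2(a) proves the second bound. ∎

### 6.4 The proof of Theorem 3(a)

Let $m=p-s$ and $j=s-3$. Consider the parameters
$$\mu_1=\mu_2=0,\qquad\Omega_k=\mathrm{diag}(K_k,\Psi),\qquad K_1=I_s,\qquad K_2=I_s+D_\alpha,$$
where $D_\alpha=\mathrm{diag}(I_3,\alpha I_j)$ and $0\le\alpha\le1/(10\sqrt j)$. They belong to $\Theta(s)$ when $I/2\preceq\Psi\preceq2I$. By affine invariance, $R(G_A)$ and $R(G^*)$ do not depend on $\Psi$. We first choose $\alpha$ so that $G^*$ beats $G_A$ by $c\rho$. We then show that no trained classifier does much better than $G_A$.

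**Step 1: the gain of the Bayes rule.** As $\alpha$ varies, $\ell=3\log2+j\log(1+\alpha)$ covers an interval $\mathcal I$ of length at least $\sqrt j/11$. Throughout this range, $\ell-\alpha j\in[2.07,2.08]$.

Under class 1, $A$ is independent of $T_1$, and
$$p(e^{(A+\ell)/p}-1)=Y+(1-Y/p)Z.$$
Here $Y=x_1^2+x_2^2+x_3^2$ and $Z=\alpha\sum_{i\le j}x_i'^2$, where $x'$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^{p-3}$ and is independent of $Y$. Since $Y/p$ has the $\mathrm{Beta}(3/2,(p-3)/2)$ law, the density of $Y$ is at least $c$ on $[1,4]$.

By (7), $|Z-\alpha j|\le1/2$ with probability at least $1/2$. For such $Z$, every value $|A|\le a_0:=1/40$ corresponds to some $Y\in[1,4]$, with $dY/dA\ge1$. So the density of $A$ is at least $c$ on $[-a_0,a_0]$.

Under the measure $a_1\,dz$, the pair $(T_1,A)$ is distributed as the product of Lebesgue measure and this law of $A$. Also $f_2=a_1e^{-A/2}h(T_1+(A+\ell)/p)$. Hence
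$$\mathcal E(G_A)\ge c\int_0^{a_0}\!\!\int\Big[\big\{h(t)-e^{a/2}h(t+\tfrac{\ell-a}p)\big\}_++\big\{e^{-a/2}h(t+\tfrac{\ell+a}p)-h(t)\big\}_+\Big]dt\,da.$$

Integrate over $\ell\in\mathcal I$. Substitute $b=\ell-a$ in the first term and $b=\ell+a$ in the second, and restrict $b$ to the middle half $\mathcal I'$ of $\mathcal I$. This is allowed because $a_0\le|\mathcal I|/4$.

For $u>v\ge0$, both $u-e^{a/2}v$ and $e^{-a/2}u-v$ are at least $u-v-au$. Integrating this over $0\le a\le a_0(u-v)/u$ gives at least $c(u-v)^2/u\ge c(\sqrt u-\sqrt v)^2$. Therefore
$$\int_{\mathcal I}\mathcal E(G_A)\,d\ell\ge c\int_{\mathcal I'}H_h^2(b/p)\,db.$$

For $0\le d\le|\mathcal I'|/2$, we have $H_h(d/p)\le H_h(b/p)+H_h((b+d)/p)$. Square this and average over $b$ in the first half of $\mathcal I'$. It follows that $H_h^2(d/p)$ is at most 8 times the mean of $H_h^2(b/p)$ over $\mathcal I'$. Since $|\mathcal I'|\ge c\sqrt s$, subadditivity shows that this mean is at least $c\rho$. We may thus fix $\alpha$ with
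$$R(G_A)-R(G^*)\ge c\rho.\tag{10}$$

**Step 2: the test radius is observed with noise.** Give $\Psi$ the prior of Lemma 4, and put $B_k(y)=p-y^TK_ky$. An observation from class $k$ can be written as
$$\sqrt w\,\Big(y,\ \{B_k(y)/(d^T\Psi d)\}^{1/2}\,d\Big).$$
Here $w$, $y$ and $(\Psi,d)$ are independent, $d$ is as in Lemma 4, and $y$ has density $\phi_k\propto|K_k|^{1/2}(B_k)_+^{m/2-1}$. Let $d_0$ belong to the test point, and let $d_1,\dots,d_{2n}$ belong to the training data.

On the event in Lemma 4(b), there is a symmetric matrix $\Xi$, depending only on the $d_i$, such that
$$d_0^T\Xi d_0=1,\qquad d_i^T\Xi d_i=0\ \ (i\ge1),\qquad\|\Xi\|_F\le C.$$
Put $V=\log(d_0^T\Psi d_0)$ and $\Psi^\perp=\Psi-e^V\Xi$. Let $\mathcal G$ be generated by all the $d_i$, by $\Psi^\perp$, by all the radii, and by the $y$-components of the training data.

The training sample is $\mathcal G$-measurable, because $d_i^T\Psi d_i=d_i^T\Psi^\perp d_i$ for $i\ge1$. Given $\mathcal G$, a classifier therefore sees only
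$$y\quad\text{and}\quad W=\log B_k(y)-V,$$
and $V$ is independent of $y$ and of the label $k$.

Given $\Psi$, each $d_i$ has density proportional to $|\Psi|^{1/2}(d_i^T\Psi d_i)^{-m/2}$. So the conditional density $\tilde h$ of $V$ given $\mathcal G$ satisfies
$$\log\tilde h(V)=\kappa'\log|\Psi|-\kappa\,\mathrm{tr}\Psi-(m/2-1)V+\text{const},$$
where $\Psi=\Psi^\perp+e^V\Xi$ and $\kappa'=\kappa+n+1/2$.

Both $\tilde h$ and $\tilde h'$ vanish at the ends of the support. Indeed, at each end either $|\Psi|\to0$, or $\Xi\succeq0$ and $\mathrm{tr}\Psi\to\infty$. Moreover,
$$(\log\tilde h)''=(\log\tilde h)'+m/2-1-\kappa'e^{2V}\mathrm{tr}\{(\Psi^{-1}\Xi)^2\}.$$
Integration by parts bounds the Fisher information of $\tilde h$ by $C\kappa'E(\|\Psi\|_2^2\|\Psi^{-1}\|_2^2\mid\mathcal G)$. Since $H_{\tilde h}^2(a)$ is at most $a^2/4$ times this information,
$$\rho_{\tilde h}(\tau)\le C\tau^2(n+p)\,E(\|\Psi\|_2^2\|\Psi^{-1}\|_2^2\mid\mathcal G).\tag{11}$$

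**Step 3: the noisy experiment.** Given $\mathcal G$, the class densities of $(y,W)$ are $\phi_k(y)\,\tilde h(\log B_k(y)-W)$. They have the form required by Lemma 2, with $\tilde h$ in place of $h$ and with score
$$L=2\log(\phi_1/\phi_2)=(m-2)\log(B_1/B_2)-\ell.$$
The two arguments of $\tilde h$ differ by $|L+\ell|/(m-2)\le C\tau(1+|L|)$.

Put $q=y^TD_\alpha y-\ell$, which satisfies the conditions of Lemma 1 with $b=0$ under either class. The difference $L-t$ has the sign of $q-e_t$, where
$$e_t=(e^{(\ell+t)/(m-2)}-1)B_2-\ell.$$
As a polynomial in $x$, $B_2$ has mean $m+O(\sqrt s)$ and a quadratic part of Frobenius norm $O(\sqrt s)$. So $\|e_t\|\le C(|t|+s/p)$ for $|t|\le1$.

If $|L|\le t$, then $|q|\le|e_t|$ or $|q|\le|e_{-t}|$. Lemma 1 gives $P_k(|L|\le t)\le C(t+s/p)$. Since $y$ is independent of $V$, Lemma 2(b) applies with $\chi=Cs/p$. It shows that no rule based on $(y,W)$ improves on the sign of $L$ by more than $C\{\rho_{\tilde h}(\tau)+s/p\}$.

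Under class 1, $A>0$ means $y^TD_\alpha y>p(e^{\ell/p}-1)$. Under class 2, it means $y^TD_\alpha y>p(1-e^{-\ell/p})$. Both thresholds equal $\ell+O(s/p)$. By Lemma 1, the signs of $A$, $q$ and $L$ agree outside an event of probability $Cs/p$.

Average over $\mathcal G$, using (11) and Lemma 4(a) and (b). Every classifier $G$ then has prior-averaged risk
$$E\,R(G)\ge R(G_A)-Cs(n+p)/p^2.$$
Removing the event $\mathcal W^c$ costs at most $2e^{-m/8}$. Together with (10), this proves (a). ∎

### 6.5 The proof of Theorem 3(b)

Fix a classifier $G$, and let $\bar R$ be its maximal expected excess risk on $\Theta(s)$.

**Step 1: a family of sparse graphs.** Let $m=\lfloor p/2\rfloor$, $j=\lfloor s/5\rfloor$ and $\eta^2=c_1(1\wedge j\log p/n)$. The small constant $c_1$ is chosen below, and the constants $C$ in Steps 2 and 3 do not depend on it.

Among $p-m-3$ vertices, consider the matchings that join $j$ fixed vertices to $j$ of the others. There are at least $(p/4)^j$ of them. At most $2^jp^{j/2}$ share $j/2$ or more edges with a given one. A greedy selection therefore gives a family $\mathcal V$ with $|\mathcal V|\ge p^{j/4}$, whose adjacency matrices satisfy $\|J_v-J_{v'}\|_F^2\ge2j$ for $v\ne v'$. Set
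$$\mu_1=\mu_2=0,\quad D_v=\mathrm{diag}(I_3,\eta J_v/\sqrt j),\quad\Omega_1=\mathrm{diag}(I,\Psi),\quad\Omega_2=\mathrm{diag}(I+D_v,\Psi).$$
On $\mathcal W$ these parameters lie in $\Theta(s)$. The value of $\ell$ is the same for all $v$, and $\ell_p\in[2,2.1]$.

**Step 2: hiding a change of $v$ in $\Psi$.** Give $\Psi$ the prior of Lemma 4. Write the training sample as $\mathcal X=\{(y_i,\xi_i):i\le2n\}$ with $\xi_i\in\mathbb R^m$. Let $b_i^v=y_i^TD_vy_i$ for observations from class 2, and $b_i^v=0$ for those from class 1. The joint law $\mathbb P_v$ of $(\mathcal X,\Psi)$ has density
$$e^{\Phi(\Psi)}\prod_{i}g_h\big(\|y_i\|_2^2+b_i^v+\xi_i^T\Psi\xi_i\big),\qquad\Phi(\Psi)=(\kappa+n)\log|\Psi|-\kappa\,\mathrm{tr}\Psi,$$
up to a factor that does not depend on $v$. Here $g_h(t)=t^{-p/2}h(\log(t/p))$.

Fix $o\in\mathcal V$. Put $d_i=U(\xi_i)$ and $\gamma_i=(b_i^v-b_i^o)/\|\xi_i\|_2^2$. With $\Gamma$ from Lemma 4, define
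$$\Xi_v(\mathcal X)=\sum_i(\Gamma^{-1}\gamma)_i\,d_id_i^T.$$
Then $\xi_i^T\Xi_v\xi_i=b_i^v-b_i^o$. Consequently, the density of $\mathbb P_o$ at $(\mathcal X,\Psi+\Xi_v)$ equals the density of $\mathbb P_v$ at $(\mathcal X,\Psi)$ multiplied by $e^{\Phi(\Psi+\Xi_v)-\Phi(\Psi)}$. Every factor involving $h$ is unchanged.

Work under $\mathbb P_v$. Condition on $\Psi$ and the $d_i$, on the event where $\mathcal W$ holds and $\Gamma\succeq cI$. The $\gamma_i$ are then independent. They vanish for class 1. For class 2 they have the law of
$$(d_i^T\Psi d_i)\,g^TBg/\chi_m^2,\qquad B=(I+D_v)^{-1/2}(D_v-D_o)(I+D_v)^{-1/2},$$
where $g$ is standard normal and independent of $\chi_m^2$.

We have $\|B\|_F\le C\eta$. Since $J_v-J_o$ has trace zero and $\|(I+\eta J_v/\sqrt j)^{-1}-I\|_F\le C\eta$, we also have $|\mathrm{tr}B|\le C\eta^2$. Hence $|E\gamma_i|\le C\eta^2/p$ and $E\gamma_i^2\le C\eta^2/p^2$. In particular,
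$$E\|\Xi_v\|_F^2=E\,\gamma^T\Gamma^{-1}\gamma\le C\eta^2/p.$$

Next, $\langle\nabla\Phi(\Psi),\Xi_v\rangle=\gamma^Tu$, where $u=\Gamma^{-1}(d_i^T\nabla\Phi(\Psi)d_i)_i$ is fixed by the conditioning. Since $\|\nabla\Phi(\Psi)\|_2\le Cp$, we have $\|u\|_2\le Cp\sqrt n$. Therefore
$$E|\gamma^Tu|\le C(n\eta^2+\sqrt n\,\eta).$$
When $\|\Xi_v\|_F\le p^{-1/2}$, the second-order Taylor remainder of $\Phi$ is at most $Cp\|\Xi_v\|_F^2\le C$.

For small $c_1$, Lemma 4 and Markov's inequality now show that the following all hold on an event of $\mathbb P_v$-probability at least $1/2$:

- $\mathcal W$ holds and $\|\Xi_v\|_F\le p^{-1/2}$;
- $\Phi(\Psi+\Xi_v)-\Phi(\Psi)\ge-C(1+n\eta^2)$;
- the rule trained on $\mathcal X$ has excess risk at most $8\bar R$ at the parameter $(v,\Psi)$.

The map $(\mathcal X,\Psi)\mapsto(\mathcal X,\Psi+\Xi_v(\mathcal X))$ preserves Lebesgue measure. So the image of this event has $\mathbb P_o$-probability at least $\frac12e^{-C(1+n\eta^2)}$. This exceeds $1/|\mathcal V|$ when $c_1$ is small, and hence two of the images intersect.

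We obtain a single rule with excess risk at most $8\bar R$ at two parameters $(v,\Psi)$ and $(v',\Psi')$ of $\Theta(s)$, where $v\ne v'$ and $\|\Psi-\Psi'\|_F\le2p^{-1/2}$.

**Step 3: no rule is good at both parameters.** Let $\sigma(z)=1$ where this rule chooses class 1, and $\sigma(z)=-1$ elsewhere. Let $f_1,f_1'$ be the class 1 densities at the two parameters, and let $\Delta_1,\Delta_1'$ be the corresponding distances. For $z=(y,\xi)$ put
$$q=p\,y^TD_vy/\Delta_1-\ell_p,\qquad q'=p\,y^TD_{v'}y/\Delta_1'-\ell_p.$$
Write $[t]=1\wedge t_+$. Lemma 3 and the lower bound in Lemma 2(b) give
$$\int[-\sigma q]f_1+\int[-\sigma q']f_1'\le C(\bar R+\rho+1/p).\tag{12}$$

We next replace $f_1'$ by $f_1$. Let $B=\mathrm{diag}(0,\Psi^{-1/2}(\Psi'-\Psi)\Psi^{-1/2})$, so that $\|B\|_F\le4p^{-1/2}$ and $|\log\det(I+B)|\le C$. Lemma 2(a) therefore applies to the pair $f_1,f_1'$. Under $f_1$, its score is
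$$p\log(1+x^TBx/p)-\log\det(I+B)=x^TBx-\mathrm{tr}B+O\{(1+(x^TBx)^2)/p\}.$$
By (7), this has second moment $O(1/p)$. The same holds under $f_1'$ by symmetry. So $\int(\sqrt{f_1}-\sqrt{f_1'})^2\le C(\rho+1/p)$. Since $f_1\le2f_1'+2(\sqrt{f_1}-\sqrt{f_1'})^2$, (12) remains true with $f_1$ in both integrals.

Under $f_1$, take $Y$ and $x'$ as in Section 6.4, and put $Z_v=\eta\,x'^TJ_vx'/\sqrt j$. Then $q=Y+(1-Y/p)Z_v-\ell_p$. Also $\Delta_1'/\Delta_1=1+O(p^{-1/2})$ everywhere. Hence, when $|Z_v|\vee|Z_{v'}|\le1/2$ and $Y\in[1,4]$,
$$q=Y+Z_v-\ell_p+O(p^{-1/2}),\qquad q'=Y+Z_{v'}-\ell_p+O(p^{-1/2}).$$

Put $d=|Z_v-Z_{v'}|$. Suppose that $d\ge Cp^{-1/2}$ and that $Y$ lies in the middle third of the interval between $\ell_p-Z_v$ and $\ell_p-Z_{v'}$. Then $q$ and $q'$ have opposite signs and moduli at least $d/4$, so $[-\sigma q]+[-\sigma q']\ge d/4$. Integrating over $Y$ gives
$$\int([-\sigma q]+[-\sigma q'])f_1\ge c\{Ed^2-C/p-16E(Z_v^4+Z_{v'}^4)\}\ge c(2\eta^2-C/p-C\eta^4),$$
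by (7) and the inequality that follows it. For small $c_1$, comparison with (12) gives $\eta^2\le C(\bar R+\rho+1/p)$.

**Step 4: combining the bounds.** For $n\le Mp$, part (a) gives $\rho\le C(\bar R+s/p)$. Therefore
$$(1\wedge\varepsilon^2)+\rho\le C\{\mathcal R_h(n,p,s)+s/p\}.$$

Let $s_0=5\vee\lfloor n/\log p\rfloor$. If $s\le s_0$, then $s/p\le C(1\wedge\varepsilon^2)/\log p$. The last term is then absorbed for large $p$, and (b) follows. If $s>s_0$, then $\Theta(s)\supset\Theta(s_0)$ and $s_0\log p/n\ge1/2$. So $\mathcal R_h(n,p,s)\ge\mathcal R_h(n,p,s_0)\ge c$. ∎
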